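\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Conc}{\operatorname{Conc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\method}{\texttt{EffOrt}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On Local Minima of the Volume in Conformal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
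The shortest conformal intervals of constant size are centered at a predictor that minimizes a quantile of the absolute error. The known volume guarantee concerns a global minimizer of this non-convex objective, whereas the predictor is computed by gradient descent. We ask for which covariate distributions local minimization is enough, whatever the noise. In a linear model with one covariate, all local minimizers have the true slope, for every noise law, if and only if the covariate is Gaussian, Pearson~IV (which includes Student) or inverse gamma. When the intercept is minimized exactly, the answer becomes L\'evy's class of self-decomposable laws. Neither answer depends on the coverage level. We extend both to elliptical covariates and to independent ones (with finite variances for the first), and we give an exact criterion for arbitrary covariates. Finally, in the self-decomposable case, we show that empirical minimizers over a neighborhood of fixed radius satisfy the finite-sample excess volume bound previously known for the global minimizer.
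\end{abstract}

\section{Introduction}

Conformal Prediction (CP) \citep{vovk} turns any regression function into a prediction set with guaranteed coverage. Given a pair $(X,Y)\in\R^d\times\R$ and a level $\alpha\in(0,1)$, it returns a set-valued function $C$ with
\begin{equation}\label{eq:cov}
\Prob(Y\in C(X))\ge 1-\alpha .
\end{equation}
The size of $C$ depends on the regression function. For intervals of the form $[f(x)-t,f(x)+t]$, \citet{lebars} observed that the best $f$ in a class $\mathcal F$ minimizes the Quantile Absolute Error (QAE):
\begin{equation}\label{eq:qae}
\min_{f\in\mathcal F}\;Q\big(1-\alpha;|Y-f(X)|\big),
\end{equation}
where $Q(\cdot;S)$ is the quantile function of $S$. Their method, \method, solves the empirical version of~\eqref{eq:qae} and then calibrates the radius.

Their bound on the excess volume is proved for a global minimizer, while their algorithm is a gradient descent. Problem~\eqref{eq:qae} is not convex, and calibration restores the coverage of a poor local minimizer but not its length. Still, the descent does well in their linear experiments, under skewed, heavy-tailed and contaminated noise. These experiments vary the noise and keep the covariates Gaussian, which suggests the following question.
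\begin{quote}
\emph{For which laws of $X$ does every local minimizer of the QAE have the true slope, whatever the law of the noise?}
\end{quote}
We call the law of $X$ the \emph{design}.

\subsection{Main contributions}

\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:criterion} we give, for an arbitrary design, an \textbf{exact criterion for a region of wrong slopes to trap a descent method} under some noise.
\item In Section~\ref{sec:pearson} we answer the question for one covariate, for independent covariates with finite variances, and for elliptical covariates. \textbf{Exactly three families of laws qualify}: Gaussian, Pearson~IV and inverse gamma. The positive result extends to polynomial regression.
\item In Section~\ref{sec:levy} the intercept is minimized exactly, which costs one sort of the residuals. The designs that qualify are then \textbf{exactly the self-decomposable ones}. Table~\ref{tab} compares the two answers.
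\item In Section~\ref{sec:sample} we return to finite samples and prove an \textbf{excess volume bound for local minimizers}.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Law of the covariate & Intercept by descent & Exact intercept\\
\midrule
Gaussian, Student, inverse gamma & no & no\\
Laplace, logistic, exponential, log-normal & yes & no\\
Any bounded, discrete or multimodal law & yes & yes\\
\bottomrule
\end{tabular}
\caption{Can some noise create a local minimum with a wrong slope?}\label{tab}
\end{table}

\section{Background}

\subsection{Preliminaries on \method}

Split CP \citep{papadopoulos} uses an i.i.d.\ learning sample of size $n_\ell$ and an independent calibration sample of size $n_c$. In \method, the learning step minimizes the empirical $(1-\alpha)$-quantile of $|Y_i-f(X_i)|$ and returns $\hat f$. The calibration step takes for $\hat t$ the $\lceil(n_c+1)(1-\alpha)\rceil$-th smallest absolute residual of $\hat f$ on the second sample. The interval $[\hat f(x)-\hat t,\hat f(x)+\hat t]$ satisfies~\eqref{eq:cov} however $\hat f$ was obtained. Its \emph{excess volume loss} is $2\hat t-2t^*$, where $t^*$ is the value of~\eqref{eq:qae}.

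\subsection{Problem statement}

Unless stated otherwise, $\mathcal F$ is the class of affine functions and
\begin{equation}\label{eq:model}
Y=\beta_*^\top X+\calE,\qquad \calE\text{ independent of }X .
\end{equation}
The law of $\calE$ is arbitrary. We always assume that $X$ is not concentrated on an affine hyperplane.

We index a predictor $x\mapsto c+(\beta_*+h)^\top x$ by $\theta=(c,h)$, so that the true slope is $h=0$. Put
\[
W_\theta=c+h^\top X,\qquad J(\theta)=Q(1-\alpha;|\calE-W_\theta|),\qquad \bar J(h)=\min_c J(c,h).
\]
Thus $J$ is the QAE. The minimum in $\bar J$ is attained because $J$ is $1$-Lipschitz and coercive in $c$. We call this minimization \emph{re-centering}. The coverage at radius $t$ is
\begin{equation}\label{eq:window}
F_t(\theta)=\Prob(|\calE-W_\theta|\le t)=\E\,w_t(W_\theta),\qquad\text{where } w_t(s)=\Prob(|\calE-s|\le t),
\end{equation}
and $J(\theta)\le t$ if and only if $F_t(\theta)\ge1-\alpha$.

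The function $w_t$ is upper semicontinuous and vanishes at infinity, so it has a maximum. Since $F_t\le\max w_t$, we get $t^*=\bar J(0)$. A local minimizer with $h=0$ is therefore harmless: even if its intercept is poor, one re-centering gives the oracle interval. The harmful situation is the following.

\begin{definition}[Trap]
An open set $U\subset\R^{1+d}$ is a \emph{trap} if:
\begin{enumerate}[label=(T\arabic*)]
\item $\sup_U F_t>1-\alpha>\sup_{\partial U}F_t$ for some $t$;
\item $\sup\{F_{t'}(c',h):c'\in\R,\ (c,h)\in U\}<1-\alpha$ for some $t'>t^*$;
\item $J$ attains its infimum over $U$.
\end{enumerate}
A trap \emph{resists re-centering} if it has the form $\R\times V$.
\end{definition}

By (T1), $J$ is at most $t$ somewhere in $U$ and exceeds $t$ on the whole boundary. By (T2), every slope in $U$ gives a radius larger than $t'$, even with the best intercept. By (T3), $U$ contains a local minimizer of $J$. If $U$ resists re-centering, the slope of this point is also a local minimizer of $\bar J$.

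\begin{example}[A uniform covariate]
Local minima can be arbitrarily bad. Let $X$ be uniform on $[-1,1]$, let $\alpha\le1/2$ and $t\ge2$, and put $M=2t-1/2$. Take
\[
\calE\sim\big(1-\tfrac{3\alpha}2\big)\delta_0+\tfrac\alpha4(\delta_{-1}+\delta_1)+\tfrac\alpha2(\delta_{-M}+\delta_M),
\]
so that $t^*\le1$. The even function $w_t-(1-\alpha)$ equals $0$ on $[0,t-1]$, $-\alpha/4$ on $(t-1,t-\frac12)$ and $\alpha/4$ on $[t-\frac12,t]$. It is at most $-1/8$ beyond $t$. For $h>t-\frac12$, its integral over $[c-h,c+h]$ is therefore negative, except at $(c,h)=(0,t)$, where it vanishes. Hence $(0,t)$ is a strict local minimizer of $J$, and $h=t$ is one of $\bar J$. By continuity $J(0,t)=t$, so the interval is at least $t$ times longer than the oracle.
\end{example}

\subsection{Related work}

\paragraph{Efficient Conformal Prediction.}
Gradient-based minimization of the set size also appears in \citet{stutz} and \citet{bai}, and \citet{braun} learn conditional prediction regions by volume minimization. Without covariates, \citet{gao} obtain near-optimal unions of intervals by dynamic programming; with covariates, they start from an estimate of the conditional distribution. The smoothing used by \method\ comes from \citet{pena}. We know of no earlier volume guarantee for local minimizers of~\eqref{eq:qae}.

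\paragraph{Non-convex robust regression.}
For affine functions, the empirical QAE problem is least quantile of squares regression \citep{rousseeuw}, and re-centering is the intercept adjustment of \citet{leroy}. The empirical objective has many local minima \citep{krivulin}, and \citet{bertsimas} solve it by mixed-integer programming. For smooth bounded losses, \citet{mei} exclude spurious minima for general sub-Gaussian designs, under symmetry and shape conditions on the noise. \citet{saeed} and \citet{zhou} study non-convex empirical risks for Gaussian designs when the dimension is proportional to the sample size. We place no condition on the noise and obtain necessary and sufficient conditions on the design.

\paragraph{Pearson laws and self-decomposability.}
Our tools are classical. Pearson laws are characterized by Stein identities \citep{diaconis} and are the stationary laws of diffusions with linear drift and quadratic variance \citep{forman}. Two earlier phenomena are close in spirit to Section~\ref{sec:pearson}: Gaussian smoothing is singled out by not creating extrema \citep{babaud}, and the Cauchy location-scale likelihood is unimodal \citep{copas}. The separation argument of Section~\ref{sec:criterion} is the one used to compare statistical experiments. For location experiments, that comparison is governed by convolution factors, and hence by self-decomposability when only the scale changes \citep{boll,lehmann}. To our knowledge, neither family had been connected to the local minima of a regression problem.

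\section{Arbitrary designs: a criterion for traps}\label{sec:criterion}

Let $\mu_\theta$ be the law of $W_\theta$, and let $C_0(\R)$ be the space of continuous functions vanishing at infinity.

\begin{theorem}\label{thm:criterion}
Let $U$ be a non-empty open subset of $\R^{1+d}$ contained in $\R\times H$, where $H$ is a compact subset of $\R^d\setminus\{0\}$. The following are equivalent.
\begin{enumerate}[(i)]
\item $U$ is a trap for some noise.
\item For some $\theta_0\in U$, the law $\mu_{\theta_0}$ is not a mixture of the laws $\mu_\theta$, $\theta\in\partial U$.
\item For some $\theta_0\in U$ and $g\in C_0(\R)$, we have $\E g(W_{\theta_0})>\sup_{\theta\in\partial U}\E g(W_\theta)$.
\item $U$ is a trap for a noise that is a finite mixture of Gaussians.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (details in Appendix~\ref{app:criterion})]
Coverage is linear in $\mu_\theta$, so (i) implies (ii), and the Hahn--Banach theorem gives (iii). The main step is to turn $g$ into a noise. We place two identical flat pieces of density at $-t$ and $t$. As a window of width $2t$ slides, it gains from one piece what it loses from the other. Adding a small multiple of $g'$ to one piece then makes $w_t$ an affine function of $g$ on a long interval. A central mass brings the coverage to the level $1-\alpha$.
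\end{proof}

Condition (ii) does not involve $\alpha$, so the designs that admit traps are the same at every coverage level. By (iv), requiring a smooth positive noise density with light tails would not change them.

\begin{remark}[Unimodal noise]
If $\calE$ has a unimodal density, no design has a trap. Indeed, $w_t$ is then unimodal \citep{ibragimov}, with some mode $m$. So $F_t$ is nondecreasing along the segment from any $\theta$ to $(m,0)$. This endpoint lies outside $U$ by (T2), which contradicts (T1). Traps thus come from multimodal noise, such as noise with a cluster of outliers.
\end{remark}

\section{Intercept learned by descent: Pearson designs}\label{sec:pearson}

Let $\calP$ be the set of laws of $a+bV$, where $a\in\R$, $b\neq0$, and $V$ has one of the following densities $p$, with $\nu>0$ and $\varsigma\in\R$:
\begin{center}
\begin{tabular}{llll}
\toprule
Family & $p(x)$, up to a constant & $q(x)$ & $l(x)$\\
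\midrule
Gaussian & $e^{-x^2/2}$ & $1$ & $x$\\
Pearson IV & $(1+x^2)^{-(\nu+1)/2}e^{\varsigma\arctan x}$ & $1+x^2$ & $(\nu-1)x-\varsigma$\\
Inverse gamma & $x^{-\nu-1}e^{-1/x}\mathbf 1\{x>0\}$ & $x^2$ & $(\nu-1)x-1$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $(qp)'=-lp$. Student laws correspond to $\varsigma=0$. The other Pearson laws, such as the gamma and beta laws, solve the same equation with a polynomial $q$ that changes sign on $\R$. They are not in $\calP$.

\subsection{Designs in $\calP$: local minimizers have the true slope}

The positive result holds one covariate at a time, in a model larger than~\eqref{eq:model}.

\begin{theorem}\label{thm:pearson}
Let $\mathcal F$ be the polynomials of degree at most $k$ on $\R^d$, and let $Y=f_0(X)+\calE$ with $f_0\in\mathcal F$. Write $X=(X_1,Z)$. Assume that $X_1$ has a law in $\calP$ and is independent of $(Z,\calE)$. If $k\ge2$, assume also that $X$ has a density. Then, for every local minimizer $f$ of the QAE over $\mathcal F$, the polynomial $f-f_0$ does not depend on $x_1$.
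\end{theorem}

\begin{proof}[Proof sketch (details in Appendix~\ref{app:pearson})]
Replace $x_1$ by $a+bx_1$ in $f-f_0$, and let $v(a,b)$ be the resulting coverage at a fixed radius. Write $q=q_0+q_2x^2$ and $l=l_0+l_1x$. Whatever the noise,
\begin{equation}\label{eq:pde}
b\,(q_0\,\partial_a^2v+q_2\,\partial_b^2v)=l_0\,\partial_av+l_1\,\partial_bv .
\end{equation}
Because $q\ge0$ on $\R$, this equation is elliptic or parabolic. The strong maximum principle then rules out a local maximum of $v$.
\end{proof}

The noise may depend on $Z$ in any way, so the theorem also applies to misspecified and heteroscedastic models. For instance, let $X\sim\mathcal N(0,I_d)$, and suppose that the law of $Y$ given $X$ depends only on the projection of $X$ on a subspace. Take $f_0=0$ and apply the theorem to each direction orthogonal to that subspace. It follows that every local minimizer is a function of the projection alone. For global minimizers of convex criteria, conclusions of this type go back to \citet{liduan}.

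\subsection{Designs \emph{not} in $\calP$: existence of traps}

We return to model~\eqref{eq:model}. A design is \emph{elliptical} if it is an invertible affine image of a rotation-invariant law.

\begin{theorem}\label{thm:converse}
In each of the following cases, some finite Gaussian mixture noise has a trap.
\begin{enumerate}[(a)]
\item $d=1$ and the law of $X$ is not in $\calP$.
\item The coordinates of $X$ are independent with finite variances, and the law of one of them is not in $\calP$.
\item $X$ is elliptical, and is neither Gaussian nor multivariate Student.
\item The convex hull of the support of $X$ is a bounded polytope.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (details in Appendix~\ref{app:converse})]
We look for $g$ such that $\theta\mapsto\E g(W_\theta)$ has zero gradient and negative definite Hessian at a wrong slope. By duality, if there is no such $g$, the design satisfies a Stein identity with a nonnegative quadratic coefficient. In one dimension this forces a law in $\calP$. Case (d) uses an explicit $g$.
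\end{proof}

Case (d) allows any dependence between covariates. It covers all finitely supported designs and all positive densities on a box.

\begin{corollary}
Fix $\alpha\in(0,1)$ and consider the property: for every noise, every local minimizer of $J$ has the true slope.
\begin{enumerate}
\item If $d=1$, or if the coordinates are independent with finite variances, it holds if and only if the law of each coordinate is in $\calP$.
\item If $X$ is elliptical, it holds if and only if $X$ is Gaussian or multivariate Student.
\end{enumerate}
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:converse}. For sufficiency in the first case, apply Theorem~\ref{thm:pearson} to each coordinate. In the second, a local minimizer with $h\neq0$ would remain one in the model whose only covariate is $h^\top X$. This covariate is Gaussian or Student, so Theorem~\ref{thm:pearson} excludes it.
\end{proof}

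\begin{remark}[Smoothing]
The algorithm of \citet{lebars} replaces $\mathbf 1\{|r|\le t\}$ by $\Prob(|r|\le t+\varepsilon V)$, where $V$ has a symmetric density on $[-1,1]$. For $t\ge\varepsilon$ this equals $\Prob(|r+\varepsilon V|\le t)$. Wherever it exceeds $\varepsilon$, the smoothed population objective is therefore the QAE for the noise $\calE+\varepsilon V$, and our positive population results apply to it. Conversely, the smoothed coverage lies between $F_{t-\varepsilon}$ and $F_{t+\varepsilon}$. So the traps above survive any fixed $\varepsilon$ once the noise and the trap are scaled up.
\end{remark}

\section{Intercept minimized exactly: self-decomposable designs}\label{sec:levy}

On a sample, re-centering means finding the shortest interval that contains a fraction $1-\alpha$ of the residuals. This can be done at every iteration, and the relevant objective is then $\bar J$.

A real random variable $V$ is \emph{self-decomposable} if, for every $\rho\in(0,1)$, it has the same law as $\rho V+R$ for some $R$ independent of $V$. We call $R$ the \emph{cofactor}. Examples include the stable, Student, Laplace, logistic, gamma and log-normal laws \citep{steutel}. We use three facts about a non-constant self-decomposable $V$ \citep[Proposition~15.5, Corollary~24.4 and Theorem~27.13]{sato}:
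\begin{enumerate}[label=(S\arabic*)]
\item $V$ and $R$ are infinitely divisible, so their characteristic functions do not vanish;
\item $R$ has unbounded support, being infinitely divisible and non-constant;
\item $V$ has a density.
\end{enumerate}
Self-decomposable laws are also unimodal \citep{yamazato}.

\begin{theorem}\label{thm:levy}
Fix $\alpha\in(0,1)$. For an arbitrary design, the following are equivalent.
\begin{enumerate}[(i)]
\item Every projection $h^\top X$ is self-decomposable.
\item For every noise and every $h\ne0$, the function $s\mapsto\bar J(sh)$ is strictly increasing on $[0,\infty)$.
\end{enumerate}
If $X$ is elliptical or has independent coordinates, in particular if $d=1$, they are also equivalent to each of:
\begin{enumerate}[(i),start=3]
\item For every noise, $h=0$ is the only local minimizer of $\bar J$.
\item No finite Gaussian mixture noise has a trap that resists re-centering.
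\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (details in Appendix~\ref{app:levy})]
Under (i), moving the slope toward the truth removes an independent cofactor from the residual, which shortens its shortest interval. If (i) fails, some $h^\top X$ is not a mixture of translates of $\rho h^\top X$, and Theorem~\ref{thm:criterion} provides the noise.
\end{proof}

No moment assumption is needed here. For independent coordinates, (i) says that each coordinate is self-decomposable, since the property is preserved by independent sums and scalar multiples. With independent Laplace or log-normal covariates, for example, plain descent can be trapped at a wrong slope, while $\bar J$ has no spurious local minimum.

\section{Excess volume loss of local minimizers}\label{sec:sample}

Let $\widehat J$ and $\widehat F_t$ be the versions of $J$ and $F_t$ computed on the learning sample. Bands around affine functions have VC dimension $O(d)$. Hence, on a sample of size $n$ and with probability at least $1-\delta$, all empirical coverages are within
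\[
\phi(n)=C\sqrt{\frac{d+\log(1/\delta)}{n}}
\]
of the true ones, where $C$ is a universal constant. We first check that more data does not remove a trap.

\begin{proposition}
Let $U$ be a trap and let $\theta_0\in U$ satisfy $F_t(\theta_0)>1-\alpha$. There is $\Delta>0$ such that, if $\phi(n_\ell),\phi(n_c)<\Delta$, the following holds with probability at least $1-2\delta$. Every continuous path from $\theta_0$ along which $\widehat J$ is nonincreasing stays in $U$. Every predictor on such a path, re-centered or not, has calibrated radius $\hat t>t'>t^*$.
\end{proposition}

\begin{proof}
Let $\Delta$ be the smallest distance from $1-\alpha$ to $F_t(\theta_0)$, to $\sup_{\partial U}F_t$, and to the supremum in (T2). Then $\widehat J(\theta_0)\le t$ and $\widehat J>t$ on $\partial U$. On the calibration sample, every band of radius $t'$ with a slope from $U$ covers a fraction smaller than $1-\alpha$.
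\end{proof}

Sampling creates small local minima of its own, so a positive result must refer to a scale $\eta>0$. We call $\hat\theta=(\hat c,\hat h)$ an \emph{$\eta$-local minimizer} if $\widehat J(\hat\theta)\le\widehat J(c,h)$ for all $c\in\R$ and all $h$ with $\|h-\hat h\|\le\eta$.

Suppose that all projections of $X$ are self-decomposable, and write
\[
\Conc(V;t)=\sup_c\Prob(|V-c|\le t).
\]
For $\|h\|\ge\eta$, let $R_h$ be the cofactor of $h^\top X$ for $\rho=1-\eta/\|h\|$, with $R_h=h^\top X$ when $\rho=0$. For $T>0$, define
\[
\tau(\eta,T)=\inf\big\{1-\Conc(R_h;T)\;:\;\|h\|\ge\eta,\ \Conc(h^\top X;T)\ge\tfrac12\big\},
\]
with $\inf\emptyset=1$. This number depends only on the design. For the volume bound we use the regularity condition of \citet{lebars}, near the true slope only.

\begin{assumption}\label{ass}
There are $r<\alpha$, $\gamma\in(0,1]$ and $L>0$ such that, for all $\theta=(c,h)$ with $\|h\|\le\eta$, the function $Q(\cdot;|\calE-W_\theta|)$ is $\gamma$-H\"older with constant $L$ on $[1-\alpha-r,1-\alpha+r]$.
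\end{assumption}

\begin{theorem}\label{thm:sample}
Let $\alpha<1/2$, and let every projection of $X$ be self-decomposable. Then $\tau(\eta,T)>0$. Suppose that $4\phi(n_\ell)<(1-2\alpha)\,\tau(\eta,T)$.
\begin{enumerate}
\item For any noise, with probability at least $1-\delta$, every $\eta$-local minimizer with $\widehat J(\hat\theta)\le T$ satisfies $\|\hat h\|\le\eta$.
\item Let $b=1/n_c+\sqrt{\log(2/\delta)/(2n_c)}$, and let Assumption~\ref{ass} hold with $r\ge\max(b,\phi(n_\ell))$. With probability at least $1-2\delta$, if the learning step returns such a minimizer, then
\begin{equation}\label{eq:bound}
2\hat t\le2t^*+2Lb^\gamma+4L\phi(n_\ell)^\gamma .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sample}. Inequality~\eqref{eq:bound} is the bound that \citet[Theorem~1]{lebars} prove for a global minimizer, with the same constants. The number $T$ can be any bound on the objective at the starting point of the search.

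For independent standard Gaussian or standard Cauchy coordinates, $R_h$ is distributed as $sX_1$ with $s\ge\eta$. Therefore $\tau(\eta,T)\ge\Prob(|X_1|>T/\eta)$. For fixed $T/\eta$, a sample size proportional to $d$ is then enough. The sufficient sample size grows quadratically in $T/\eta$ for Cauchy covariates, and exponentially in $(T/\eta)^2$ for Gaussian ones.

\section{Conclusion}

When the noise is unrestricted, the design decides whether local minimization of the QAE finds the right slope. The Gaussian designs of the original experiments belong to one of three exceptional families. Re-centering enlarges the safe class to the self-decomposable laws, and no further among independent or elliptical designs.

Two questions remain open. For general dependent covariates, Theorem~\ref{thm:criterion} is a criterion and not an explicit list. Such a list would be rich, since by Theorem~\ref{thm:pearson} it contains the vector of monomials of a Gaussian vector, up to any degree. Also, our results locate local minimizers and do not bound the time that an algorithm needs to reach one.

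\begin{thebibliography}{99}\small
\bibitem[Babaud et al.(1986)]{babaud} Babaud, J., Witkin, A.~P., Baudin, M., and Duda, R.~O. (1986). Uniqueness of the Gaussian kernel for scale-space filtering. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 8.
\bibitem[Bai et al.(2022)]{bai} Bai, Y., Mei, S., Wang, H., Zhou, Y., and Xiong, C. (2022). Efficient and differentiable conformal prediction with general function classes. \emph{ICLR}.
\bibitem[Bertsimas and Mazumder(2014)]{bertsimas} Bertsimas, D. and Mazumder, R. (2014). Least quantile regression via modern optimization. \emph{Ann. Statist.}, 42.
\bibitem[Boll(1955)]{boll} Boll, C.~H. (1955). \emph{Comparison of Experiments in the Infinite Case and the Use of Invariance in Establishing Sufficiency}. PhD thesis, Stanford University.
\bibitem[Braun et al.(2026)]{braun} Braun, S., Jordan, M.~I., and Bach, F. (2026). Super-level-set regression: Conditional quantiles via volume minimization. arXiv:2605.06210.
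\bibitem[Copas(1975)]{copas} Copas, J.~B. (1975). On the unimodality of the likelihood for the Cauchy distribution. \emph{Biometrika}, 62.
\bibitem[Diaconis and Zabell(1991)]{diaconis} Diaconis, P. and Zabell, S. (1991). Closed form summation for classical distributions: Variations on a theme of de Moivre. \emph{Statist. Sci.}, 6.
\bibitem[Forman and S{\o}rensen(2008)]{forman} Forman, J.~L. and S{\o}rensen, M. (2008). The Pearson diffusions: A class of statistically tractable diffusion processes. \emph{Scand. J. Statist.}, 35.
\bibitem[Gao et al.(2025)]{gao} Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. (2025). Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658.
\bibitem[Ibragimov(1956)]{ibragimov} Ibragimov, I.~A. (1956). On the composition of unimodal distributions. \emph{Theory Probab. Appl.}, 1.
\bibitem[Krivulin(2012)]{krivulin} Krivulin, N. (2012). An analysis of the least median of squares regression problem. arXiv:1210.4963.
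\bibitem[Le Bars and Humbert(2025)]{lebars} Le Bars, B. and Humbert, P. (2025). On volume minimization in conformal regression. arXiv:2502.09985.
\bibitem[Lehmann(1988)]{lehmann} Lehmann, E.~L. (1988). Comparing location experiments. \emph{Ann. Statist.}, 16.
\bibitem[Li and Duan(1989)]{liduan} Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.}, 17.
\bibitem[Massart(1990)]{massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18.
\bibitem[Mei et al.(2018)]{mei} Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 46.
\bibitem[Montanari and Saeed(2026)]{saeed} Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
\bibitem[Montanari and Zhou(2026)]{zhou} Montanari, A. and Zhou, K. (2026). Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.
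\bibitem[Papadopoulos et al.(2002)]{papadopoulos} Papadopoulos, H., Proedrou, K., Vovk, V., and Gammerman, A. (2002). Inductive confidence machines for regression. \emph{ECML}.
\bibitem[Pe\~na-Ordieres et al.(2020)]{pena} Pe\~na-Ordieres, A., Luedtke, J.~R., and W\"achter, A. (2020). Solving chance-constrained problems via a smooth sample-based nonlinear approximation. \emph{SIAM J. Optim.}, 30.
\bibitem[Protter and Weinberger(1967)]{protter} Protter, M.~H. and Weinberger, H.~F. (1967). \emph{Maximum Principles in Differential Equations}. Prentice-Hall.
\bibitem[Rousseeuw(1984)]{rousseeuw} Rousseeuw, P.~J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.}, 79.
\bibitem[Rousseeuw and Leroy(1987)]{leroy} Rousseeuw, P.~J. and Leroy, A.~M. (1987). \emph{Robust Regression and Outlier Detection}. Wiley.
\bibitem[Sato(1999)]{sato} Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
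\bibitem[Steutel and van Harn(2004)]{steutel} Steutel, F.~W. and van Harn, K. (2004). \emph{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker.
\bibitem[Stutz et al.(2022)]{stutz} Stutz, D., Dvijotham, K., Cemgil, A.~T., and Doucet, A. (2022). Learning optimal conformal classifiers. \emph{ICLR}.
\bibitem[Vovk et al.(2005)]{vovk} Vovk, V., Gammerman, A., and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\bibitem[Yamazato(1978)]{yamazato} Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.}, 6.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proofs of main results}

We use the following fact several times. If $g\in C_0(\R)$, then $\theta\mapsto\E g(W_\theta)$ is continuous. By tightness, it tends to $0$ as $|c|\to\infty$, uniformly over bounded sets of slopes.

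\subsection{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

\begin{lemma}[Separation]\label{lem:sep}
Let $D\subset\R^{1+d}$ be a closed set with bounded slopes. If $\mu_{\theta_0}$ is not a mixture of the laws $\mu_\theta$, $\theta\in D$, then some $g\in C_0(\R)$ satisfies
\[
\E g(W_{\theta_0})>\max\Big(0,\ \sup_{\theta\in D}\E g(W_\theta)\Big).
\]
\end{lemma}

\begin{proof}
The nonnegative measures $\pi$ on $D$ of mass at most $1$ form a convex weak-$*$ compact set. By the fact above, the map $\pi\mapsto\int\mu_\theta\,d\pi(\theta)$ is weak-$*$ continuous into the dual of $C_0(\R)$. Its image is therefore convex and compact. The image contains $0$ and each $\mu_\theta$ with $\theta\in D$. It does not contain $\mu_{\theta_0}$, since a preimage would have mass $1$. Apply the Hahn--Banach theorem.
\end{proof}

\begin{lemma}[From a test function to a noise]\label{lem:noise}
Let $g\in C_0(\R)$ satisfy $\E g(W_{\theta_0})>\sup_{\theta\in D}\E g(W_\theta)$. There are a finite Gaussian mixture noise and $t>0$ such that
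\[
F_t(\theta_0)>1-\alpha>\sup_DF_t ,
\]
and such that $w_{t^*}\le1-\alpha$ with equality at exactly one point.
\end{lemma}

\begin{proof}
\underline{Step 1: a density.} By uniform approximation, we may take $g$ smooth and supported in some $[-B,B]$. Choose $\lambda\in\R$ and $\epsilon>0$ with
\[
\E g(W_{\theta_0})>\lambda+3\epsilon,\qquad\sup_{\theta\in D}\E g(W_\theta)<\lambda-3\epsilon .
\]
Let $m_1=\min(\alpha,1-\alpha)/4$, and choose $\kappa>0$ with
\[
\kappa\|g'\|_\infty\le \frac{m_1}{2B},\qquad \kappa(|\lambda|+\|g\|_\infty)\le m_1 .
\]
Put $m_0=1-\alpha-m_1-\kappa\lambda$ and $m_2=1-m_0-2m_1$. Both are at least $2m_1$. Write $u_a$ for the uniform density on $[-a,a]$. For $t>B+1$ and $N>0$, consider the noise density
\[
y\mapsto m_0u_1(y)+m_1u_B(y+t)+m_1u_B(y-t)+\kappa g'(y-t)+m_2u_N(y).
\]
It is nonnegative by the choice of $\kappa$, and it integrates to $1$. Integrating it over $[s-t,s+t]$ gives
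\[
w_t(s)=m_0\chi(s)+m_1\psi(s)+\kappa g(s)-\kappa g(s-2t)+e(s),
\]
where $0\le e\le t/N$, $\chi(s)=\int_{s-t}^{s+t}u_1$ and $\psi(s)=\int_{s-2t}^{s+2t}u_B$.

For $|s|\le t-1$ we have $\chi(s)=\psi(s)=1$ and $g(s-2t)=0$. Hence
\begin{equation}\label{eq:lower}
w_t(s)\ge1-\alpha+\kappa(g(s)-\lambda)\qquad(|s|\le t-1).
\end{equation}
If $g(s-2t)\ne0$, then $s>t+1$ and $\chi(s)=0$. Thus $m_0\chi(s)-\kappa g(s-2t)\le m_0$ for all $s$, and
\begin{equation}\label{eq:upper}
w_t(s)\le1-\alpha+\kappa(g(s)-\lambda)+t/N\qquad(s\in\R).
\end{equation}
The constant $\kappa$ does not depend on $t$ or $N$. Choose $t$ with $\Prob(|W_{\theta_0}|>t-1)\le\kappa\epsilon$, and then $N$ with $t/N\le\kappa\epsilon$. The right side of~\eqref{eq:lower} is at most $1$ on all of $\R$. So~\eqref{eq:lower} and~\eqref{eq:upper} give
\[
F_t(\theta_0)\ge1-\alpha+2\kappa\epsilon,\qquad\sup_DF_t\le1-\alpha-2\kappa\epsilon .
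\]

\underline{Step 2: a Gaussian mixture.} The required strict inequalities survive any change of the noise by at most $\kappa\epsilon$ in total variation. Finite Gaussian mixtures are dense in $L^1$ among densities, so we pick one, $\nu_1$, within $\kappa\epsilon/2$.

Let $I$ be a shortest interval with $\nu_1(I)=1-\alpha$. No translate of $I$ has larger $\nu_1$-mass, since it could then be shortened. Let $\nu_2$ be the Gaussian law centered at the midpoint of $I$ with $\nu_2(I)=1-\alpha$. Every other translate of $I$ has smaller $\nu_2$-mass. For small $\zeta>0$, the noise $(1-\zeta)\nu_1+\zeta\nu_2$ has all the stated properties, with $2t^*$ equal to the length of $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
If (ii) fails, then~\eqref{eq:window} gives $\sup_UF_t\le\sup_{\partial U}F_t$ for every noise and every $t$. So (i) implies (ii). Lemma~\ref{lem:sep} shows that (ii) implies (iii), and (iv) clearly implies (i).

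Assume (iii), and take the noise of Lemma~\ref{lem:noise} with $D=\partial U$. Then (T1) holds.

For $h\neq0$, the variable $W_\theta$ is non-constant, so $F_{t^*}(\theta)<1-\alpha$. As $w_{t^*}\in C_0(\R)$, it follows that $\sup_{\R\times H}F_{t^*}<1-\alpha$. The noise has a bounded density, so the same holds at some $t'>t^*$. This gives (T2).

Finally, the sets $\{J\le s\}=\{F_s\ge1-\alpha\}$ are closed, so $J$ is lower semicontinuous. The set $\{J\le t\}\cap\overline U$ is compact. By (T1), it is non-empty and contained in $U$. This gives (T3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pearson}}\label{app:pearson}

We recall the strong maximum principles of Hopf and Nirenberg \citep[Chapters~2 and~3]{protter}. Let $v$ be $C^2$ on an open rectangle and attain its maximum over the rectangle at a point $z$.
\begin{itemize}
\item If $v$ solves a homogeneous linear elliptic equation with continuous coefficients and no term of order zero, then $v$ is constant.
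\item If $\partial_sv=A\,\partial_x^2v+B\,\partial_xv$ with $A>0$ and $B$ continuous, then $v$ is constant on the segment through $z$ on which $s$ is fixed.
\end{itemize}

\begin{lemma}\label{lem:max}
Let $V$ have one of the three densities of Section~\ref{sec:pearson}. Let $G$ be bounded and measurable, with $G(x)\to0$ as $|x|\to\infty$. If $v(a,b)=\E G(a+bV)$ has a local maximum at $(0,1)$, then $v(0,1)=0$.
\end{lemma}

\begin{proof}
For $b>0$, write $v(a,b)=\int G(y)k_{a,b}(y)\,dy$ with $k_{a,b}(y)=b^{-1}p((y-a)/b)$. The density $p$ is smooth on $\R$. The kernel and its derivatives of order at most two in $(a,b)$ are $O((1+|y|)^{-1-\nu})$, locally uniformly in $(a,b)$; in the Gaussian case any $\nu>0$ will do. Hence $v$ is $C^2$, and we may differentiate under the integral.

When $G$ is smooth and compactly supported, integrating $(qp)'=-lp$ against $G'(a+bx)$ gives
\[
b\,\E[q(V)G''(a+bV)]=\E[l(V)G'(a+bV)],
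\]
which is~\eqref{eq:pde}. Since this holds for all such $G$, the kernel $k_{a,b}(y)$ solves~\eqref{eq:pde} for every $y$. So does $v$, for every bounded $G$.

In the Gaussian case, \eqref{eq:pde} reads $\partial_bv=b\,\partial_a^2v$. In the Pearson~IV case it is elliptic. In both cases the maximum principle makes $v(\cdot,1)$ constant near $0$. Also, $p$ extends holomorphically to the strip $|\operatorname{Im}z|<1/2$, with $|p(x+iy)|\le C\,p(x)$. So $v(\cdot,1)$ is real-analytic, and hence constant on $\R$. It tends to $0$ at infinity by dominated convergence.

In the inverse gamma case, \eqref{eq:pde} reads $-\partial_av=b\,\partial_b^2v-(\nu-1)\partial_bv$. With $s=-a$, the parabolic principle makes $v(0,\cdot)$ constant near $1$. The function
\[
v(0,b)=\frac{b^\nu}{\Gamma(\nu)}\int_0^\infty G(y)\,y^{-\nu-1}e^{-b/y}\,dy
\]
is analytic on $(0,\infty)$, and hence constant. It equals $\E G(bV)$, which tends to $0$ as $b\to\infty$.
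\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pearson}]
An affine change of $x_1$ preserves $\mathcal F$, so we may assume that $X_1$ has one of the three densities. Let $f$ be a local minimizer with value $t$, and suppose that $P=f-f_0$ depends on $x_1$. Then $P(\cdot,Z)$ is almost surely a non-constant polynomial. This is clear for $k=1$, and for $k\ge2$ it holds because the zero set of a nonzero polynomial is Lebesgue-null. Consequently,
\[
G(x)=\Prob(|\calE-P(x,Z)|\le t)\longrightarrow0\qquad(|x|\to\infty).
\]
The polynomial $f_{a,b}(x_1,z)=f_0(x_1,z)+P(a+bx_1,z)$ belongs to $\mathcal F$ and tends to $f$ as $(a,b)\to(0,1)$. By independence, its coverage at radius $t$ is $v(a,b)=\E G(a+bX_1)$. For $b\ne0$ its residual has no atom, as one sees by conditioning on $(Z,\calE)$.

In particular $v(0,1)=1-\alpha$. For $(a,b)$ near $(0,1)$, the QAE of $f_{a,b}$ is at least $t$, so $v(a,b)\le1-\alpha$. This contradicts Lemma~\ref{lem:max}.
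\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\begin{lemma}\label{lem:stein}
Let $V$ be a non-constant real random variable. Let $q$ be a nonzero polynomial of degree at most two with $q\ge0$ on $\R$, and let $l(x)=l_0+l_1x$. If
\[
\E[q(V)g''(V)]=\E[l(V)g'(V)]\qquad\text{for all }g\in C_c^\infty(\R),
\]
then the law $\mu$ of $V$ belongs to $\calP$.
\end{lemma}

\begin{proof}
In the sense of distributions, $(q\mu)'+l\mu$ has derivative zero, so it equals a constant $K$. Test it against $\varphi(x/N)$, where $\varphi\in C_c^\infty$ and $\int\varphi=1$:
\[
K=\E\Big[\frac{l(V)}N\varphi(V/N)-\frac{q(V)}{N^2}\varphi'(V/N)\Big].
\]
The integrand is bounded uniformly in $N\ge1$ and tends to $0$ pointwise. Hence $K=0$ and $(q\mu)'=-l\mu$. On each component of $\{q>0\}$, the law $\mu$ therefore has a density proportional to $q^{-1}\exp(-\int l/q)$.

After an affine change of variable and a normalization, $q$ is $1$, $1+x^2$ or $x^2$. In the first two cases, integrability gives a Gaussian law and a Pearson~IV law, respectively.

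If $q=x^2$, the density is $K_\pm|x|^{-2-l_1}e^{l_0/x}$ on the two half-lines, and there may be an atom at $0$. If $l_0=0$, integrability forces $K_\pm=0$, and $V$ is constant. So $l_0\ne0$, and a linear change of variable gives $l_0=-1$. Integrability near $0$ then forces $K_-=0$. Now $q\mu$ is a smooth function, so $l\mu=-(q\mu)'$ has no atom. Since $l(0)\neq0$, neither has $\mu$. Thus $\mu$ is inverse gamma.
\end{proof}

\underline{Cases (a) and (b).} Suppose that the law of $X_1$ is not in $\calP$. Let $\theta_0=(0,e_1)$ and $\widetilde X=(1,X^\top)^\top$. For $g\in C_c^\infty$, the map $\theta\mapsto\E g(W_\theta)$ is $C^2$ near $\theta_0$. In case (b) this follows from the finite variances. In case (a) it holds because $X$ is bounded on the event that $W_\theta$ lies in the support of $g$, uniformly for $\theta$ near $\theta_0$. The gradient and the Hessian at $\theta_0$ are
\[
D_1(g)=\E[g'(X_1)\widetilde X],\qquad D_2(g)=\E[g''(X_1)\widetilde X\widetilde X^\top].
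\]
Suppose that the linear space $\{D_2(g):D_1(g)=0\}$ contains no negative definite matrix. Separating it from the open cone of such matrices gives a nonzero positive semidefinite $A$ with $\tr(AD_2(g))=0$ whenever $D_1(g)=0$. Hence there is a vector $a$ with $\tr(AD_2(g))=a^\top D_1(g)$ for all $g$. That is,
\[
\E[\widetilde X^\top A\widetilde X\,g''(X_1)]=\E[a^\top\widetilde X\,g'(X_1)].
\]
Integrating out $X_2,\dots,X_d$ gives the identity of Lemma~\ref{lem:stein} for $V=X_1$, with $q\ge0$ on $\R$. The polynomial $q$ is nonzero, since otherwise $A\widetilde X=0$ almost surely and $X$ would lie in a hyperplane. So the law of $X_1$ is in $\calP$, a contradiction.

Therefore some $g$ has $D_1(g)=0$ and $D_2(g)$ negative definite. A small ball around $\theta_0$ then satisfies condition (iii) of Theorem~\ref{thm:criterion}.

\medskip
\underline{Case (c).} An invertible affine change of $X$ preserves the existence of traps, so assume that $X$ is rotation-invariant. The symmetric laws in $\calP$ are Gaussian or Student. Since the law of $X_1$ determines that of $X$, it is not in $\calP$. Case (a) gives a small ball $U_1$ around $(0,1)$ that satisfies (iii) for the design $X_1$. As $h^\top X$ has the law of $\|h\|X_1$, the set $\{(c,h):(c,\|h\|)\in U_1\}$ satisfies (iii) for $X$.

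\medskip
\underline{Case (d).} The set $K=\{\theta:|W_\theta|\le1\text{ a.s.}\}$ is a bounded polytope with non-empty interior. Let $\theta_0=(c_0,h_0)$ maximize $S(\theta)=\Var(W_\theta)$ over $K$, so that $h_0\ne0$. The support of $W_{\theta_0}$ contains both $-1$ and $1$, since otherwise it could be dilated. Hence $\theta_0$ is the only point of $K$ with slope $h_0$. For every other $\theta\in K$,
\[
\nabla S(\theta_0)^\top(\theta-\theta_0)=S(\theta)-S(\theta_0)-\Var\big((h-h_0)^\top X\big)<0 .
\]
The cone generated by $K-\theta_0$ is closed because $K$ is a polytope. So the left side is at most $-\epsilon\|\theta-\theta_0\|$ on $K$, for some $\epsilon>0$. With $m=\E W_{\theta_0}$, we get
\[
\E(W_\theta-m)^2\le S(\theta_0)-\epsilon\|\theta-\theta_0\|+O(\|\theta-\theta_0\|^2)\qquad(\theta\in K).
\]
Take a ball $U$ around $\theta_0$, of radius less than $\|h_0\|$, such that $\E(W_\theta-m)^2<S(\theta_0)$ on $K\cap\partial U$. Let
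\[
g_N(s)=(s-m)^2-N(|s|-1)_+ ,
\]
so that $\E g_N(W_{\theta_0})=S(\theta_0)$. The compact sets $\{\theta\in\partial U:\E g_N(W_\theta)\ge S(\theta_0)\}$ decrease with $N$. Their intersection is empty, because $\E(|W_\theta|-1)_+>0$ outside $K$. So one of them is empty. As $X$ is bounded, we can cut off this $g_N$ outside a large interval, and (iii) holds. \qed

\subsection{Proof of Theorem~\ref{thm:levy}}\label{app:levy}

\underline{Step 1: (i) implies (ii).} Let $h\neq0$, $\rho\in(0,1)$ and $t=\bar J(h)=J(c,h)$. Let $R$ be the cofactor of $h^\top X$ for $\rho$. Then
\[
1-\alpha\le F_t(c,h)=\E F_t(c+R,\rho h)<\sup_{c'}F_t(c',\rho h).
\]
The last inequality is strict because $R$ has unbounded support by (S2), while $F_t(\cdot,\rho h)$ vanishes at infinity. By (S3), the residual at slope $\rho h$ has no atom. Hence $\bar J(\rho h)<\bar J(h)$. Together with $\bar J(0)\le\bar J(\rho h)$, this proves (ii). Clearly (ii) implies (iii), and (iii) implies (iv).

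\medskip
\underline{Step 2: one covariate.} Let $d=1$ and suppose that $X$ is not self-decomposable. We show that, for some $0<\rho<1<\sigma$, the set $U=\R\times(\rho,\sigma)$ satisfies the equivalent conditions of Theorem~\ref{thm:criterion}.

Suppose first that $X$ has no atom. For some $\rho\in(0,1)$, its law is not a mixture of translates of the law of $\rho X$. Lemma~\ref{lem:sep} gives $g\in C_0(\R)$ with
\[
\E g(X)>\max\Big(0,\ \sup_c\E g(c+\rho X)\Big).
\]
Since $X$ has no atom, $\sup_c|\E g(c+\sigma X)|\to0$ as $\sigma\to\infty$. So condition (iii) of Theorem~\ref{thm:criterion} holds for large $\sigma$.

If $X$ has atoms, take $\rho=1/2$ and $\sigma=2$. Suppose that $X$ has the law of $A+BX$, where $(A,B)$ is independent of $X$ and $B\in\{1/2,2\}$. Let $S$ be the finite set of atoms of largest mass. Each $x\in S$ must lie in $A+BS$ almost surely, since otherwise it would receive a smaller mass. Thus $S=A+BS$ almost surely. Comparing diameters gives $S=\{x_0\}$ and $A+Bx_0=x_0$.

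It follows that $X-x_0$ and $B(X-x_0)$ have the same law. Conditionally on $X\ne x_0$, the law of $\log|X-x_0|$ is then unchanged by adding the independent variable $\log B$. So the characteristic function of $\log B$ equals $1$ near the origin, which is false. Hence condition (ii) of Theorem~\ref{thm:criterion} holds.

\medskip
\underline{Step 3: the converses.} Suppose that some $h^\top X$ is not self-decomposable. Applying Step~2 to this covariate gives a noise and an $s>\rho$ with $\bar J(sh)\le t<\bar J(\rho h)$. So (ii) fails.

If $X$ is elliptical, we may assume that it is rotation-invariant, and then $X_1$ is not self-decomposable. By Step~2 and Theorem~\ref{thm:criterion}, the set $\R\times\{\rho<\|h\|<\sigma\}$ is a trap for a finite Gaussian mixture noise. So (iv) fails.

If the coordinates are independent, one of them, say $X_1$, is not self-decomposable. Take the noise and the trap $\R\times(\rho,\sigma)$ that Step~2 provides for $X_1$. Conditioning on the other coordinates gives, for all $s$, $c$ and $h$,
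\[
F_s(c,h)\le\max_{c'}F_s(c',h_1e_1).
\]
Properties (T1)--(T3) therefore pass to $\R\times\{h:\rho<h_1<\sigma\}$. So (iv) fails. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

\underline{Step 1: $\tau>0$.} By tightness and the portmanteau theorem, $\Conc(\cdot;T)$ is upper semicontinuous under weak convergence. So the set $H$ of slopes in the definition of $\tau$ is closed.

It is also bounded. Otherwise, take $h_n\in H$ with $\|h_n\|\to\infty$ and $h_n/\|h_n\|\to e$. Then $\Conc(e^\top X;\epsilon)\ge1/2$ for every $\epsilon>0$, contrary to (S3).

By (S1), the characteristic function of $R_h$ is a ratio that depends continuously on $h$. So the law of $R_h$ is weakly continuous in $h$, and $\Conc(R_h;T)$ attains its maximum over $H$ when $H$ is non-empty. This maximum is below $1$ because $R_h$ has unbounded support.

\medskip
\underline{Step 2: location of the local minimizers.} Write $\phi=\phi(n_\ell)$ and work on the event $\sup_{\theta,t}|\widehat F_t(\theta)-F_t(\theta)|\le\phi$. Let $\hat\theta$ be an $\eta$-local minimizer with $t=\widehat J(\hat\theta)\le T$, and suppose that $\|\hat h\|>\eta$. Conditioning on $\calE$ gives
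\[
\Conc(\hat h^\top X;T)\ge F_t(\hat\theta)\ge1-\alpha-\phi\ge\tfrac12 .
\]
So $\hat h\in H$, and $t>0$ by (S3).

Let $h'=(1-\eta/\|\hat h\|)\hat h$ and $u(c)=F_t(c,h')$. Local minimality gives $\widehat F_s(c,h')<1-\alpha$ for all $c$ and all $s<t$. The residual at slope $h'$ has no atom, so letting $s\uparrow t$ gives $u\le1-\alpha+\phi$.

Two intervals of probability greater than $1/2$ must meet. Hence $\{u>1/2\}$ lies in an interval of length $2t\le2T$. The variable $\hat c+R_{\hat h}$ falls outside this interval with probability at least $\tau=\tau(\eta,T)$. Therefore
\[
1-\alpha-\phi\le F_t(\hat\theta)=\E\,u(\hat c+R_{\hat h})\le1-\alpha+\phi-\big(\tfrac12-\alpha\big)\tau .
\]
This contradicts $4\phi<(1-2\alpha)\tau$ and proves the first claim.

\medskip
\underline{Step 3: the volume.} This step follows the argument of \citet{lebars}. Let $c^*$ satisfy $J(c^*,0)=t^*$. Since $\|\hat h\|\le\eta$, local minimality allows a comparison with $(c^*,0)$:
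\[
\widehat J(\hat\theta)\le\widehat J(c^*,0)\le Q(1-\alpha+\phi;|\calE-c^*|)\le t^*+L\phi^\gamma .
\]
Condition on the learning sample and let $S=|\calE-W_{\hat\theta}|$. The uniform deviation bound gives $Q(1-\alpha-\phi;S)\le\widehat J(\hat\theta)$.

By the DKW inequality \citep{massart}, with probability at least $1-\delta$, the empirical distribution function of the calibration scores is uniformly within $\sqrt{\log(2/\delta)/(2n_c)}$ of that of $S$. At the point $Q(1-\alpha+b;S)$ it is then at least $1-\alpha+1/n_c\ge(1-\alpha)(n_c+1)/n_c$. By Assumption~\ref{ass},
\[
\hat t\le Q(1-\alpha+b;S)\le\widehat J(\hat\theta)+L(b+\phi)^\gamma\le t^*+Lb^\gamma+2L\phi^\gamma .
\]
A union bound over the two events gives~\eqref{eq:bound}. \qed

\end{document}
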